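# Tight bounds for hit-and-run optimization with value-guided line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hit-and-run minimizes a function on $\mathbb R^n$ by searching along random lines. Jägersküpper (2007) showed that halving the error takes $\Omega(n)$ lines. For ill-conditioned functions, the standard guarantees are larger by the condition number $\kappa$. Gradient descent can reduce this factor to $\sqrt\kappa$ on quadratics by the choice of step sizes alone. Can a line search do the same for random directions?

We consider *value-guided* methods. They keep one search point, draw $b$ isotropic directions per step, and move within their span. They may know the function and the whole past, but they see the fresh directions only through their mutual inner products and the function values on their span. The cost is the number of lines per factor $e$ in the error, in the limit of high accuracy.

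For $b=1$, $\kappa\ge2$ and $\ln\kappa=o(n^{1/4})$, we prove that the optimal cost on a worst-case quadratic is $(1+o(1))\,n(\kappa+1)^2/(2\kappa)$. A constant step size attains it. The threshold is sharp: for $b\le n/2$, the optimal cost is $n\kappa\,e^{-\Theta(\Delta)}$ up to constant factors, where $\ell=1+\ln\kappa$ and $\Delta=\ell\min\{1,\sqrt{(b+\ell)\ell/n}\}$. The last upper bound uses long steps tuned to the quadratic.

## 1 Introduction

Linear convergence says little about running time until we know how the rate depends on the problem. For direct search in $\mathbb R^n$, two parameters matter most: the dimension $n$ and the condition number $\kappa$.

Jägersküpper (2007) settled the role of the dimension for hit-and-run search. Even a method that knows the optimum, and moves to the closest point of every random line, needs $\Omega(n)$ lines to halve its error. That argument never looks at the function, so it cannot detect the conditioning. An actual line search looks at function values, and in a narrow valley these mostly describe the walls. Exact minimization along each line is guaranteed to halve the error every $O(n\kappa)$ lines on average.

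The factor $\kappa$ might be the fault of the greedy line search. For gradient descent it is: exact line search needs order $\kappa$ steps per halving, whereas Chebyshev step sizes need order $\sqrt\kappa$ on quadratics. These steps sometimes increase the function enormously. A lower bound for all line searches must therefore account for steps that lose now and gain later.

We prove such a bound for the value-guided methods defined in Section 2. For a positive definite matrix $Q$ with eigenvalues $\lambda_i$, put
$$H(Q)=\min_{0<\mu<\lambda_{\min}}\ \frac1{2\mu}\sum_{i=1}^n\frac{\lambda_i^2}{\lambda_i-\mu}. \tag{1}$$
This lies between $\frac12$ and $2$ times $\operatorname{tr}Q/\lambda_{\min}$. The results are as follows.

- Suppose that the distinct eigenvalues of $Q$ are roughly geometrically spaced and have sufficiently large multiplicities. Then the optimal cost on $\frac12x^\top Qx$ is asymptotically $H(Q)$, and a constant step size attains it (Theorems 3 and 4).
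- With one line per step and $\ln\kappa=o(n^{1/4})$, the optimal worst-case cost is asymptotically $n(\kappa+1)^2/(2\kappa)$. No value-guided rule improves even the leading constant (Theorem 6).
- Long steps help if $\kappa$ is much larger, or if $\kappa$ is large and nearly $n$ directions are used together. For $b\le n/2$ we determine the worst-case speed-up up to a constant factor and a constant in the exponent (Theorems 5 and 6).

## 2 The Framework for Value-Guided Methods

Stich, Müller, and Gärtner (2013) proved the $O(n\kappa)$ bound for exact line search. Nesterov and Spokoiny (2017) obtained it with a constant step size, and obtained $O(n\sqrt\kappa)$ with momentum. Morinaga et al. (2021) bounded the cost of the (1+1) evolution strategy in terms of $\operatorname{tr}Q/\lambda_{\min}$. Arnold (2007) studied optimal step lengths for two eigenvalues in an approximate model.

The closest lower bounds concern particular rules or single steps. Jägersküpper (2006) proved that the (1+1) evolution strategy with the 1/5-rule needs $\Theta(n\kappa)$ steps per halving on a quadratic with two eigenvalues, for polynomial $\kappa$. The preprint *Critical Batch Size* (2026) gives a lower bound for every constant step size. Golovin et al. (2020) bound the gain in function value from one isotropic sample, and suggest that such methods are unlikely to admit acceleration.

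Acceleration of gradient descent by step sizes goes back to Young (1953). Recursive arrangements of long and short steps were developed by Lebedev and Finogenov (1971), Agarwal, Goel, and Zhang (2021), and Altschuler and Parrilo (2025). Ma and Chen (2026) prove lower bounds for predetermined nonnegative schedules, and Bai and Zhou (2026) study long steps with stochastic gradients. Section 4 borrows the idea of interleaving steps of many scales. It also describes second moments by a Volterra equation, as Paquette et al. (2021) do.

A *value-guided method with $b$ lines per step* repeats the following loop, starting from a point $x=x^{[0]}$.

1. Draw an $n\times b$ matrix $U$ with independent standard Gaussian entries.
2. Inspect the matrix $U^\top U$ and the entire function $t\mapsto f(x+Ut)$ on $\mathbb R^b$. Choose $t\in\mathbb R^b$.
3. Replace $x$ by $x'=x+Ut$.

The choice of $t$ may depend measurably on what was inspected, on $f$, on $x$, on all earlier matrices, and on private randomness. It need not decrease $f$.

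For $b=1$ this covers exact and inexact line search, every step-size schedule, and the (1+1) evolution strategy with any step-size adaptation. Larger $b$ adds averaged gradient estimates, minimization over random subspaces, and evolution strategies that recombine $b$ isotropic offspring into one parent.

The restriction compared with Jägersküpper (2007) is that step 2 cannot read the coordinates of the fresh direction. Some restriction is needed for $\kappa$ to matter. Otherwise a method could identify a quadratic from finitely many lines and then steer towards its optimum at cost $O(n)$.

We place the optimum at $0$. Let $T_\varepsilon$ be the number of lines, $b$ per step, drawn until $|x|\le\varepsilon|x^{[0]}|$. The *cost* of a method on $f$ is
$$\sup_{x^{[0]}\ne0}\ \limsup_{\varepsilon\to0}\ \frac{\mathsf E\,T_\varepsilon}{\ln(1/\varepsilon)}.$$
Unless stated otherwise, $f(x)=\frac12x^\top Qx$ with the spectrum of $Q$ in $[1/\kappa,1]$. Throughout, $\ell=1+\ln\kappa$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Constants $c_\xi,C_\xi$ may depend on $\xi$.

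## 3 General Lower Bound

Call $Q$ *$(\xi,m)$-layered* if its distinct eigenvalues $1=\lambda_0>\dots>\lambda_L=1/\kappa$ have multiplicities $m_j\ge m$ and satisfy
$$1+\xi\le\lambda_{j-1}/\lambda_j\le1/\xi.$$
We call the eigenspaces *layers*. Note that $L+1\le\min\{n,C_\xi\ell\}$.

We will measure progress by a weighted geometric mean of the errors in the layers. A short step can decrease this mean only slightly. A long step inflates the error in some layer, and the weights make this loss outweigh all gains.

Fix $\xi\le1/100$ and a layered $Q$. Set
$$q=b+10\ln(n\kappa/\xi),\qquad Y_0=20\sqrt q,\qquad \vartheta=\frac{Y_0^2}{m},\qquad \eta=\frac{32Y_0}{\xi^2\sqrt m}.$$
We assume that $m$ is large enough for $\eta\le\xi$. In particular, $400b/m\le\vartheta\le\xi^6$.

### What the function values reveal

Consider one step, and condition on the past and on the private randomness. Let $x_j$ and $U_j$ be the parts of $x$ and $U$ in layer $j$. Assume that all $r_j=|x_j|$ are positive, and write
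$$G=|Qx|,\qquad \alpha_j=\lambda_jr_j/G,\qquad\text{so that}\quad\sum_j\alpha_j^2=1.$$
The polar decomposition gives $U_j=\sqrt{m_j}\,V_jB_j$. Here $B_j=(U_j^\top U_j/m_j)^{1/2}$, and $V_j$ is a uniformly random orthonormal $b$-frame independent of $B_j$. The vectors $\theta_j=V_j^\top x_j/r_j$ are thus independent of each other and of $B=(B_j)_j$. Each is distributed as the first $b$ coordinates of a random unit vector in $\mathbb R^{m_j}$. Its density is proportional to $(1-|\theta|^2)^{(m_j-b-2)/2}$ on the unit ball.

Everything inspected in step 2 is determined by $B$ and the slopes
$$g=U^\top Qx=\sum_jM_j\theta_j,\qquad M_j=G\alpha_j\sqrt{m_j}\,B_j.$$
Hence $t$ is a function of $(g,B)$.

Let $\mathcal B$ be the event that all eigenvalues of all $B_j$ lie in $[1-\xi,1+\xi]$. Define
$$Y=\sum_j\alpha_j\,\frac{m_j-b-2}{\sqrt{m_j}}\,\frac{B_j^{-1}\theta_j}{1-|\theta_j|^2}.$$
The first lemma says that a layer is visible only in proportion to its share of the gradient. The proof is an integration by parts in the manner of Stein's identity.

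**Lemma 1.** *On $\mathcal B$, for every layer $k$,*
$$\bigl|\mathsf E[\theta_k\mid g,B]\bigr|\le(1+2\xi)\frac{\alpha_k}{\sqrt{m_k}}\,\mathsf E\bigl[|Y|\bigm|g,B\bigr].$$

*Proof.* Fix $B$ and a smooth compactly supported $\varphi:\mathbb R^b\to\mathbb R$. Let $J=\mathsf E[(1-|\theta_k|^2)\nabla\varphi(g)]$. Integration by parts in $\theta_j$ has no boundary term and gives
$$M_jJ=(m_j-b-2)\,\mathsf E\Bigl[\frac{1-|\theta_k|^2}{1-|\theta_j|^2}\,\theta_j\varphi(g)\Bigr]+2\cdot1_{j=k}\,\mathsf E[\theta_k\varphi(g)].$$
Multiply by $\alpha_j^2M_j^{-1}$ and sum over $j$:
$$J=G^{-1}\mathsf E[(1-|\theta_k|^2)Y\varphi(g)]+2\alpha_k^2M_k^{-1}\mathsf E[\theta_k\varphi(g)].$$
The case $j=k$ alone reads $M_kJ=(m_k-b)\mathsf E[\theta_k\varphi(g)]$. Since $\varphi$ is arbitrary, these two equations imply
$$(m_k-b-2\alpha_k^2)\,\mathsf E[\theta_k\mid g,B]=\alpha_k\sqrt{m_k}\,B_k\,\mathsf E[(1-|\theta_k|^2)Y\mid g,B].$$
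Taking norms proves the claim. ∎

We next estimate $Y$. The ratio $R_j=|\theta_j|^2/(1-|\theta_j|^2)$ is a quotient of independent chi-squared variables with $b$ and $m_j-b$ degrees of freedom. Therefore
$$\mathsf E\frac{|\theta_j|^2}{(1-|\theta_j|^2)^2}=\mathsf E[R_j+R_j^2]=\frac{b(m_j-2)}{(m_j-b-2)(m_j-b-4)}.$$
Given $B$, the summands of $Y$ are independent and symmetric, so
$$\mathsf E\bigl[|Y|^2\bigm|B\bigr]\le(1+C\xi)\,b\qquad\text{on }\mathcal B. \tag{2}$$

Let $\mathcal G$ be the event that $\mathcal B$ holds, $|Y|\le Y_0$, and $|\theta_j|^2\le\vartheta$ for all $j$. We claim that
$$\mathsf P(\mathcal G^c)\le4ne^{-q}. \tag{3}$$
The singular values of an $m_j\times b$ standard Gaussian matrix lie within $\sqrt b+s$ of $\sqrt{m_j}$, except with probability $2e^{-s^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Taking $s=\sqrt{2q}$ gives $\mathsf P(\mathcal B^c)\le2ne^{-q}$.

Next, suppose a random $X\in\mathbb R^b$ satisfies $\mathsf Ee^{z\cdot X}\le e^{8|z|^2}$ for all $z$. A $\frac12$-net of the unit sphere with at most $5^b$ points gives
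$$\mathsf P\{|X|>Y_0\}\le5^be^{-100q/32}\le e^{-q}.$$
This applies to $X=\sqrt{m_j}\theta_j$, whose moment generating function is at most $e^{|z|^2/2}$. Given $B$ in $\mathcal B$, it also applies to $Y$ with the summands having $|\theta_j|^2>\frac12$ deleted. Indeed, the inner product of $z$ with a truncated summand is symmetric, and its modulus is at most $2\alpha_j|B_j^{-1}z\cdot\sqrt{m_j}\theta_j|$. A union bound proves (3).

### The potential

Let $\mu$ attain the minimum in (1), and put $A=\sum_jm_j\lambda_j^2/(\lambda_j-\mu)$. Then $H(Q)=A/(2\mu)$, and stationarity gives $\sum_jm_j\lambda_j^2/(\lambda_j-\mu)^2=A/\mu$. Consequently the numbers
$$w_j^*=\frac{m_j\lambda_j^3}{2A(\lambda_j-\mu)^2}$$
satisfy
$$\sum_jw_j^*=1,\qquad\sum_j\frac{w_j^*}{\lambda_j}=\frac1{2\mu},\qquad\sum_j\sqrt{w_j^*m_j\lambda_j}=\sqrt{A/2}. \tag{4}$$
These weights handle short steps. To handle long steps we enlarge them:
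$$w_j=w_j^*+\eta(1+\eta)^{L-j},\qquad Z=\sum_j\frac{w_j}{\lambda_j},\qquad\pi_j=\frac{w_j}{Z\lambda_j}.$$
Then
$$\sum_{j\ge i}w_j\le(1+\eta)^{L+1-i},\qquad W:=\sum_jw_j=(1+\eta)^{L+1}. \tag{5}$$
Our potential is $\Phi(x)=\prod_jr_j^{\pi_j}$. Since the $\pi_j$ sum to one, $\min_jr_j\le\Phi(x)\le|x|$. Let $D=\ln(\Phi(x)/\Phi(x'))$ be the gain of the step.

Write $z_j=\sqrt{m_j}B_jt/r_j$ and $\rho_j=|z_j|$. Thus $\rho_j$ is the relative step length in layer $j$, and
$$(r_j'/r_j)^2=1+2z_j\cdot\theta_j+\rho_j^2\ \ge\ 1-|\theta_j|^2. \tag{6}$$
In particular, all $r_j$ remain positive almost surely. Put
$$\Lambda=-\sum_j\pi_j\frac{z_j\cdot\theta_j}{1+\rho_j^2},\qquad S=\sum_j\pi_j\frac{\rho_j^2}{1+\rho_j^2}.$$
Factor $1+\rho_j^2$ out of the middle expression in (6). Use $\ln(1+\rho^2)\ge\rho^2/(1+\rho^2)$, and $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$. On $\mathcal G$ this gives the first of the following bounds, and Cauchy–Schwarz gives the second:
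$$D\le\Lambda-(1-4\xi)S/2,\qquad|\Lambda|\le\sqrt{\vartheta S}.$$

Let $p=\lfloor\xi/\vartheta\rfloor\ge1$. If $S>16\vartheta$, then $D\le0$ on $\mathcal G$. Otherwise $y=p(\Lambda-(1-4\xi)S/2)$ satisfies $|y|\le3p\sqrt{\vartheta S}\le1$ and $y^2\le9\xi pS$. Since $e^y\le1+y+y^2$ in this range, we obtain
$$\frac{e^{pD}-1}{p}\le1_{S\le16\vartheta}\,\bigl(\Lambda-(1-22\xi)S/2\bigr)\qquad\text{on }\mathcal G. \tag{7}$$
To deal with $\mathcal G^c$, note that (6) and the arithmetic–geometric mean inequality give
$$\mathsf Ee^{2pD}\le\sum_j\pi_j\,\mathsf E(1-|\theta_j|^2)^{-p}=\sum_j\pi_j\prod_{i=1}^p\frac{m_j-2i}{m_j-b-2i}\le e^{2bp/m}\le e.$$
So $\mathcal G^c$ contributes at most $C\sqrt{ne^{-q}}$ to $\mathsf E(e^{pD}-1)/p$. As $|\Lambda|,S\le1$ always, extending the expectation of the right side of (7) from $\mathcal G$ to $\mathcal B$ causes an error of at most the same order.

The event $\mathcal B\cap\{S\le16\vartheta\}$ and all $z_j$ are determined by $(g,B)$. Lemma 1 therefore yields
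$$\mathsf E\frac{e^{pD}-1}{p}\le\mathsf E\bigl[1_{\mathcal B}1_{S\le16\vartheta}F\bigr]+C\sqrt{ne^{-q}}, \tag{8}$$
where
$$F=\sum_j\frac{\pi_j}{1+\rho_j^2}\Bigl((1+2\xi)\frac{\rho_j\alpha_j|Y|}{\sqrt{m_j}}-(1-22\xi)\frac{\rho_j^2}{2}\Bigr).$$
The next lemma bounds $F$ for every step length.

**Lemma 2.** *On $\mathcal G$ we have $F\le(1+C\xi)W^2|Y|^2/H(Q)$.*

*Proof.* Let $u=|t|/G$. Then $\rho_j$ lies between $1-\xi$ and $1+\xi$ times $u\lambda_j\sqrt{m_j}/\alpha_j$. Hence the positive term in the $j$th summand of $F$ is at most
$$(1+4\xi)\,w_ju|Y|/Z. \tag{9}$$
Call layer $j$ *disturbed* if $\rho_j^2>\xi$.

Suppose first that no layer is disturbed. By Cauchy–Schwarz and (4),
$$\sum_j\frac{w_jm_j\lambda_j}{\alpha_j^2}\ge\Bigl(\sum_j\sqrt{w_jm_j\lambda_j}\Bigr)^2\ge\frac A2.$$
It follows that
$$ZF\le(1+4\xi)Wu|Y|-(1-25\xi)Au^2/4\le(1+C\xi)W^2|Y|^2/A.$$
Since $Z\ge1/(2\mu)$, this is the required bound.

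Now suppose that some layer is disturbed. We show that $F\le0$. Because $2Y_0/\sqrt{\xi m}\le\frac18$, the summand of a disturbed layer $j$ is at most
$$\frac{\pi_j\rho_j^2}{1+\rho_j^2}\Bigl(\frac{2Y_0}{\sqrt{\xi m}}-\frac38\Bigr)\le-\frac{\xi\pi_j}{8}. \tag{10}$$
If all layers are disturbed, we are done. Otherwise let $i$ be the smallest index of an undisturbed layer. Then $u\le1/(\lambda_i\sqrt m)$. Put $v_j=(1+\eta)^{L-j}/\lambda_j$. By (5) and (9), the undisturbed layers together contribute at most
$$\frac{4Y_0v_i}{Z\sqrt m}=\frac{\xi^2\eta v_i}{8Z}. \tag{11}$$

There is a disturbed layer $j$ with $v_j\ge\xi v_i$. If $i\ge1$, take $j=i-1$ and use $\lambda_{i-1}/\lambda_i\le1/\xi$. If $i=0$, take any disturbed layer, since $\eta\le\xi$ makes $v_j$ nondecreasing. For this layer, $\pi_j\ge\eta v_j/Z\ge\xi\eta v_i/Z$. Its loss (10) cancels (11). ∎

### From one step to a whole run

On $\mathcal B\setminus\mathcal G$ we use the trivial bound $F\le|Y|$. Equations (2), (3), (8) and Lemma 2 then give
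$$\mathsf E\frac{e^{pD}-1}{p}\le(1+C\xi)\frac{W^2b}{H(Q)}+C\sqrt{bne^{-q}}.$$
Since $H(Q)\le2n\kappa$, our choice of $q$ makes the last term at most $C\xi b/H(Q)$. Thus, whatever the past,
$$\mathsf Ee^{pD}\le e^{p\gamma},\qquad\gamma=(1+C\xi)W^2b/H(Q).$$
If $x^{[s]}$ is the point after $s$ steps, then $(\Phi(x^{[0]})/\Phi(x^{[s]}))^pe^{-p\gamma s}$ is a nonnegative supermartingale. By the maximal inequality, the probability that $\Phi$ falls to $\varepsilon\Phi(x^{[0]})$ within $(1-\xi)\ln(1/\varepsilon)/\gamma$ steps is at most $\varepsilon^{\xi p}$.

Finally, $W^2\le\exp(C_\xi\ell\sqrt{q/m})$ and $p\ge c_\xi m/q$. A layered matrix stays layered when $\xi$ is decreased, so we may run the argument with $\xi/C$ in place of $\xi$. This proves the following theorem.

**Theorem 3.** *For every $\xi\in(0,1)$ there are $c_\xi,C_\xi>0$ with the following property. Let $Q$ be $(\xi,m)$-layered, and suppose that $\beta=(b+\ln(n\kappa))/m\le c_\xi$. Suppose that the starting point has length at least $d>0$ in every layer.*

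*Then, for every value-guided method and every $\varepsilon\in(0,1)$, the probability of reaching $|x|\le\varepsilon d$ within*
$$(1-\xi)\,e^{-C_\xi\ell\sqrt\beta}\,H(Q)\ln(1/\varepsilon)$$
*lines is at most $\varepsilon^{c_\xi/\beta}$. In particular, the cost is at least $(1-\xi)e^{-C_\xi\ell\sqrt\beta}H(Q)$.*

## 4 Matching Upper Bounds

We will use one observation repeatedly. Suppose $\mathsf E|x^{[s]}|^2=O(e^{-2\gamma s})$ as $s\to\infty$. Summing Markov's inequality over $s$ shows that relative error $\varepsilon$ is reached after at most $\ln(1/\varepsilon)/\gamma+O(1)$ steps in expectation.

### A constant step size

Let $v=\nabla f(x)$. A *gradient step of size $h$* chooses $t=-(h/b)U^\top v$. It is value-guided because $U^\top v$ is the vector of slopes. It has the form $x'=x-h(v+\zeta)$, where
$$\mathsf E\zeta=0,\qquad\mathsf E\zeta_i^2=(|v|^2+v_i^2)/b \tag{12}$$
in any orthonormal basis.

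Let $f$ be any $1/\kappa$-strongly convex function with $1$-Lipschitz gradient and optimum $0$. Then $x\cdot v\ge(|x|^2+\kappa|v|^2)/(\kappa+1)$ (Nesterov, 2004, Theorem 2.1.12). For $h=2b\kappa/((\kappa+1)(n+b+1))$ we get
$$\mathsf E|x'|^2=|x|^2-2h\,x\cdot v+h^2\frac{n+b+1}{b}|v|^2\le\Bigl(1-\frac{2h}{\kappa+1}\Bigr)|x|^2.$$

For a particular quadratic we can tune $h$ further. From now on, $\lambda_1,\dots,\lambda_n$ are the eigenvalues with multiplicity, and we work in an eigenbasis. Let $\mu$ attain (1), and put $\psi_i=\lambda_i^2/(\lambda_i-\mu)$, $A=\sum_i\psi_i$ and $V(x)=\sum_i\psi_ix_i^2$. If all multiplicities are at least $m$, then $\psi_i\le A/m$. Since $\psi_i\lambda_i=\mu\psi_i+\lambda_i^2$, equation (12) gives
$$\mathsf EV(x')\le(1-2h\mu)V(x)-2h|v|^2+\frac{h^2A}{b}\Bigl(1+\frac{b+1}{m}\Bigr)|v|^2.$$
Choose $h$ so that the last two terms cancel. These two standard calculations give the following.

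**Theorem 4.** *A constant step size, depending only on $n,b,\kappa$, has cost at most $(n+b+1)(\kappa+1)^2/(2\kappa)$ on every $1/\kappa$-strongly convex function with $1$-Lipschitz gradient. On a quadratic whose eigenvalues have multiplicity at least $m$, a suitable constant step size has cost at most $(1+(b+1)/m)H(Q)$.*

### Long steps

We now show that an exponential loss like that in Theorem 3 is unavoidable. Recall that
$$\Delta=\ell\min\Bigl\{1,\sqrt{(b+\ell)\ell/n}\Bigr\}.$$

**Theorem 5.** *For $1\le b\le n$ and every $Q$ with spectrum in $[1/\kappa,1]$, there is a value-guided method, depending on $Q$, with cost at most $Cn\kappa e^{-c\Delta}$.*

*Proof.* For bounded $\kappa$ this follows from Theorem 4, so assume that $\kappa$ exceeds a large absolute constant.

*Two kinds of moves.* A *short move* is a gradient step of size $h\le h_0$. We will take $h_0\le1$ to be a small constant times $b/n$.

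A *long move* has size $h\le\kappa$. If $b\ge\ell$, it is a gradient step. If $b<\ell$, we stay at $x$ until the first column $u$ of $U$ satisfies $|u\cdot v|\ge\sqrt{\ell/8}\,|v|$, and then set
$$x'=x-h|v|^2u/(u\cdot v).$$
This is value-guided because the method knows $|v|=|Qx|$. The component of $u$ orthogonal to $v$ remains standard Gaussian under the conditioning. So in both cases $x'=x-h(v+\zeta)$ with
$$\mathsf E\zeta=0,\qquad\mathsf E\zeta_i^2\le\nu|v|^2,\qquad\nu:=\max\{16/(b+\ell),\ \ell/n\}.$$
A long move uses at most $Cb\kappa^{1/8}$ lines in expectation.

Let $y_i=\mathsf Ex_i^2$ and $\Gamma=\sum_i\lambda_i^2y_i$. We have $(1-z)^2\le e^{-2z}$ on $[0,1]$, and $(1-z)^2\le e^{-2z}+z^2$ always. Hence
$$y_i'\le e^{-2h\lambda_i}y_i+h^2\cdot\begin{cases}2\Gamma/b&\text{for a short move},\\ \lambda_i^2y_i+\nu\Gamma&\text{for a long move}.\end{cases} \tag{13}$$

*A Volterra inequality.* Represent a schedule by consecutive intervals that partition $[0,\infty)$. The $k$th interval starts at $\sigma_k$, and its length is the size $h_k$ of the $k$th move. Let $d_{jk}$ be the gap between intervals $j$ and $k$. Let $\Gamma_k$ be the value of $\Gamma$ before move $k$, and put $X_k=e^{\sigma_k/\kappa}\Gamma_k/\Gamma_1$. Define
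$$K(d)=(1+d)^{-2}+\nu\sum_i\lambda_i^2(1+\lambda_id)^{-3}.$$
Unroll (13), using $h_j\le\kappa$ and the bounds
$$e^{d/\kappa-2\lambda_id}\le C(1+\lambda_id)^{-3},\qquad\lambda_i^2(1+\lambda_id)^{-3}\le(1+d)^{-2}.$$
This gives
$$X_k\le1+\sum_{j<k}a_jK(d_{jk})X_j. \tag{14}$$
Here $a_j=C_1h_j^2$ for long moves and $a_j=C_1h_j^2/(b\nu)$ for short moves, with an absolute constant $C_1\ge1$.

*Removing the short moves.* We have $\int_0^\infty K\le2\nu n$. Also $K(d')\le8K(d)$ whenever $d\le2d'+1$. Short intervals have length at most one, so comparison with the integral gives, for every $k$,
$$\sum_{j\ne k\text{ short}}a_jK(d_{jk})\le32C_1h_0n/b=\tfrac1{32}, \tag{15}$$
where we set $h_0=b/(1024C_1n)$. If $j<i<k$ and move $i$ is short, then $d_{jk}\le2\max\{d_{ji},d_{ik}\}+1$. Therefore
$$K(d_{ji})K(d_{ik})\le8K(d_{jk})\bigl(K(d_{ji})+K(d_{ik})\bigr). \tag{16}$$
We claim that
$$X_k\le2+2\sum_{j<k\text{ long}}a_jK(d_{jk})X_j. \tag{17}$$
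To see this by induction, insert (17) into the short terms of (14). By (15) and (16), those terms total at most $\frac1{16}+\sum_{j<k\text{ long}}a_jK(d_{jk})X_j$, as required.

*Choosing scales.* Let $N=18^6$ and $M(s)=\sum_i\min\{\lambda_is,1/(\lambda_is)\}^{1/4}$. The sum of $M(s)$ over all powers $s$ of $N$ is at most $Cn$. Hence there is a set $\mathcal S$ of at least $c\ell$ such powers in $[\sqrt\kappa,\kappa]$, each with $M(s)\le Cn/\ell$.

We have $K(d)\le d^{-2}(1+\nu M(d))$ and $M(d)\le M(s)\max\{d/s,s/d\}^{1/4}$. Since $\nu n/\ell\ge1$, it follows for $s\in\mathcal S$ that
$$s^2K(d)\le C\frac{\nu n}{\ell}\,\chi(d/s),\qquad\chi(z)=z^{-2}\max\{z,1/z\}^{1/4}. \tag{18}$$
Every long interval will have a *scale* $s\in\mathcal S$ and length $\delta s$, where $\delta=c_2\sqrt{\ell/(\nu n)}\le1$ for a small absolute constant $c_2$. We will also arrange that
$$\text{long intervals of scales }s\le s'\text{ are at least }s^{1/6}s'^{5/6}\text{ apart}. \tag{19}$$

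*Stability.* Fix a long interval $k$ of scale $s_k$, and consider the earlier intervals of one scale $s$. Let $R\ge1$ be the ratio of the larger of $s,s_k$ to the smaller. The function $\chi$ is decreasing. By (19), the sum of $\chi(d_{jk}/s)$ over these intervals is therefore at most
$$\sum_{i\ge0}\chi(R^{5/6}+i)\le CR^{-5/8}\quad\text{if }s\le s_k,\qquad\sum_{i\ge0}\chi(R^{-1/6}+i)\le CR^{3/8}\quad\text{if }s>s_k.$$
After multiplication by $\sqrt{s_k/s}$, both bounds become $CR^{-1/8}$, which is summable over the scales. By (18), a sufficiently small $c_2$ thus ensures
$$\sum_{j<k\text{ long}}a_jK(d_{jk})\sqrt{s_k/s_j}\le\tfrac14.$$
Induction in (17) now gives $\sqrt{s_k}X_k\le4\sqrt\kappa$. Consequently, just before every long move,
$$\mathsf E|x|^2\le4\kappa^{5/2}e^{-\sigma_k/\kappa}|x^{[0]}|^2. \tag{20}$$

*Placing the long intervals.* The schedule will have period $2\max\mathcal S$, so we work on a circle of that length. Process the scales in decreasing order. At scale $s$, call a multiple $z$ of $2s$ *admissible* if its distance from every interval of a larger scale $s'$ is at least $2s^{1/6}s'^{5/6}$. Place $[z,z+\delta s]$ at every admissible $z$. This ensures (19), and each period begins with a long move.

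Let $n_s$ be the number of intervals placed at scale $s$, and let $\omega_s$ be the uncovered length before they are placed. The cells $(z,z+2s)$ with admissible $z$ are disjoint and uncovered, so $2sn_s\le\omega_s$. Thus each round covers at most half of what remains. It follows that $\omega_{s'}\le2^i\omega_s$ for $s'=N^is\in\mathcal S$.

The uncovered points within $4s^{1/6}s'^{5/6}$ of an interval of scale $s'$ have total length at most
$$8n_{s'}s^{1/6}s'^{5/6}\le4\omega_{s'}18^{-i}\le4\omega_s9^{-i}.$$
Summed over $i\ge1$, this is at most $\omega_s/2$. Almost every other uncovered point lies in a cell with admissible $z$. So $2sn_s\ge\omega_s/2$, and the round covers at least a fraction $\delta/4$ of what remains. After all rounds, the uncovered fraction is at most $e^{-\delta|\mathcal S|/4}\le e^{-c\Delta}$.

*Counting lines.* Every remaining gap has length at least $\sqrt\kappa$. Divide it into short intervals with lengths in $[h_0/2,h_0]$. Per unit length, the schedule then uses at most
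$$2be^{-c\Delta}/h_0+Cb\kappa^{1/8}/\sqrt\kappa\le Cne^{-c\Delta}$$
lines in expectation, because $\Delta\le\ell$. Apply (20) at the starts of the periods. The expected length needed for relative error $\varepsilon$ is at most $2\kappa\ln(1/\varepsilon)+O(1)$ as $\varepsilon\to0$. The number of lines in a period is independent of the past, so Wald's equation completes the proof. ∎

### The worst case

Let $T^*(n,\kappa,b)$ be the supremum, over all $Q$ with spectrum in $[1/\kappa,1]$, of the infimum of the costs of value-guided methods on $Q$.

**Theorem 6.** *For $n\ge8$, $\kappa\ge2$ and $1\le b\le n/2$,*
$$c\,n\kappa\,e^{-C\Delta}\le T^*(n,\kappa,b)\le C\,n\kappa\,e^{-c\Delta}.$$
*Along every sequence of parameters with $\Delta\to0$,*
$$T^*(n,\kappa,b)=(1+o(1))\,\frac{n(\kappa+1)^2}{2\kappa}.$$

*Proof.* The condition $\Delta\to0$ forces $n\to\infty$ and $(b+\ell)\ell/n\to0$. So the upper bounds follow from Theorems 4 and 5.

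For the lower bounds, fix $\xi\le\frac14$. First suppose that $(b+\ell)\ell/n$ is below a sufficiently small constant depending on $\xi$. Take $L=\lceil\log_2\kappa\rceil$ and the eigenvalues $\kappa^{-j/L}$ for $0\le j\le L$. Consecutive ratios lie in $[\sqrt2,2]$.

Give each eigenvalue multiplicity $m=\lfloor\xi n/(2L+2)\rfloor$. Distribute the remaining dimensions so that $1$ has multiplicity at least $(1-\xi)n\kappa/(\kappa+1)$ and $1/\kappa$ has multiplicity at least $(1-\xi)n/(\kappa+1)$. Keeping only these two eigenvalues in (1) gives
$$H(Q)\ge\frac{(1-\xi)n}{2\kappa(\kappa+1)}\min_{0<\mu<1/\kappa}\Bigl(\frac{\kappa^2}{\mu(1-\mu)}+\frac1{\mu(1-\kappa\mu)}\Bigr)=(1-\xi)\frac{n(\kappa+1)^2}{2\kappa}.$$
The last equality holds because the bracket is convex and is stationary at $\mu=1/(\kappa+1)$.

In Theorem 3 we now have $\beta\le C_\xi(b+\ell+\ln n)\ell/n$. This is small enough, since $\ell\ln n/n\le\ell/\sqrt n$. Distinguishing the cases $\ell\ge\ln n$ and $\ell<\ln n$ gives
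$$\ell\sqrt\beta\le C_\xi\bigl(\Delta+(\ln n)^2/\sqrt n\bigr).$$
As $\xi$ is arbitrary, Theorem 3 proves the asymptotic formula. With $\xi=\frac14$, it also proves the general lower bound when $(b+\ell)\ell\le cn$.

In the remaining range $\Delta\ge c\ell$, so it suffices to show that every cost is at least $n/2$. This is Jägersküpper's geometric argument for $b$ lines. Apply (6) with the whole space as one layer. Then $\ln(|x|/|x'|)\le R/2$, where $R=|\theta|^2/(1-|\theta|^2)$ is independent of the past and has mean $b/(n-b-2)\le4b/n$. Wald's equation gives $\mathsf ET_\varepsilon\ge(n/2)\ln(1/\varepsilon)$. ∎

## 5 Discussion and Conclusion

With one line per step, the optimal worst-case cost of value-guided search on quadratics is $\Theta(n\kappa)$ exactly when $\ln\kappa=O(n^{1/4})$. When $\ln\kappa=o(n^{1/4})$, a constant step size is asymptotically optimal. By Theorem 4, the latter statement and its constant also hold for the worst case over all smooth strongly convex functions. Exact line search has cost at most $2n\kappa$ on that class (Stich et al., 2013, Theorem 5.1), so it is within a factor $4+o(1)$ of optimal. For the sphere, (1) gives $H(I)=2n$, in agreement with the geometric bound.

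Jägersküpper (2007) expected that approximating the gradient would pay off against searching in a random direction. Theorem 6 gives a precise version of this. On quadratics, a full finite-difference gradient with Chebyshev step sizes has cost $O(n\sqrt\kappa)$. A partial gradient helps only if it is nearly complete. If $\kappa\to\infty$, $\ln\kappa=o(n^{1/4})$ and $b\le n/2$, then value-guided methods can reach worst-case cost $o(n\kappa)$ if and only if $b(\ln\kappa)^3/n\to\infty$.

The results have limits. The two constants in the exponent of Theorem 6 do not match, and the formula for individual quadratics is proved only for layered spectra. Momentum, covariance adaptation, and populations with several persistent parents lie outside the framework. Momentum is known to beat the bound. Whether several parents with isotropic mutation alone can do so remains open here.
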